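# HOW MANY MATROIDS DO TOURS AND ACYCLIC SUBGRAPHS NEED?

Claude

*Autonomous unpublished manuscript*

The least number of matroids whose intersection is a given independence system is estimated for the travelling salesman and acyclic subgraph problems on $n$ vertices. For the subsets of tours of a complete digraph, this number lies between $(1-o(1))\log n/\log\log n$ and $\log_2 n+4$, and it exceeds three for every $n\ge5$. The asymptotic lower bound also holds for undirected tours. For the acyclic subgraphs of a complete digraph, the number is $\bigl(n/(\log n)^{1+o(1)}\bigr)^n$. Its maximum over all independence systems with $n$ elements is exactly $\binom{n-1}{\lfloor (n-1)/2\rfloor}$.

## 1. Introduction

Since Jenkyns [10] and Korte and Hausmann [12] proved that the greedy heuristic attains at least $1/k$ of the optimum on an intersection of $k$ matroids, the number of matroids has been a standard measure for independence systems.

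Let $(E,\mathcal F)$ be an independence system: $E$ is finite, and $\mathcal F$ is a nonempty family of subsets of $E$ closed under taking subsets. Its *circuits* are the minimal sets outside $\mathcal F$. Its *matroid number* $k(E,\mathcal F)$ is the least $k\ge1$ such that $\mathcal F$ is the intersection of $k$ matroids on $E$. One matroid per circuit always suffices [12, Lemma 3.1].

Korte and Hausmann examine the greedy heuristic on four systems: matchings, stable sets, subsets of tours, and acyclic subgraphs. We ask how many matroids these systems need.

The first two have been studied. Fekete, Firla and Spille [6] bounded the matroid number of the matchings of $K_n$. Kashiwabara, Okamoto and Uno [11] showed that for stable sets it is enough to use partition matroids. Together with a theorem of Esperet, Gimbel and King [5], this gives the order $\log\log n$ for the matchings of $K_n$.

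For the other two systems we know of nothing beyond [12]. There the asymmetric travelling salesman system is said to be an intersection of three matroids, and four circuits are exhibited which need different matroids in the symmetric system. The rank quotient computed for acyclic subgraphs implies a lower bound linear in the number of vertices. We shall see that no constant number of matroids describes the subsets of tours, directed or undirected, and that acyclic subgraphs need almost factorially many.

Korte and Hausmann also conjectured that the matroid number can be superlinear, and perhaps exponential, in $|E|$. Let $\kappa(n)$ be its maximum for $|E|=n$. The best bounds known to us are those of Imolay [9], as quoted in [1, Theorem 1.4]:

$$\binom{n-1}{\lfloor (n-1)/2\rfloor}\le\kappa(n)\le\binom n{\lfloor n/2\rfloor}. \tag{1}$$

They differ by a factor of about two. We prove that the lower one is exact.

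Call a matroid $M$ on $E$ *admissible* if every member of $\mathcal F$ is independent in $M$. An admissible matroid *covers* a circuit $C$ of $\mathcal F$ if $C$ is dependent in $M$, in which case $C$ is a circuit of $M$. Thus $k(E,\mathcal F)$ is the least positive number of admissible matroids that together cover all circuits of $\mathcal F$.

Our lower bounds rest on the following standard facts. The case $d=1$ is the argument of [12, Theorem 3.4].

**Lemma 1.1.** *Let $M$ be admissible, let $I\in\mathcal F$, and let $Z\subseteq E$ have $d\ge1$ elements.*

(i) *If $M$ covers circuits $C_1,\dots,C_t\subseteq I\cup Z$, each having an element that lies in none of its predecessors, then $t\le d$.*

(ii) *$M$ covers at most $|E|^{d-1}$ circuits contained in $I\cup Z$.*

**Proof.** The nullity of a set is its size minus its rank. In $M$, the set $I\cup Z$ has nullity $\nu\le d$. Adjoining to a set a circuit not contained in it raises the nullity, which gives (i).

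The circuits of the restriction of $M$ to $I\cup Z$ are the complements of the hyperplanes of its dual. This dual has rank $\nu$, so each hyperplane is spanned by $\nu-1$ elements. This gives (ii). ∎

Section 2 treats tours and acyclic subgraphs. In Section 3 we determine $\kappa(n)$ and end with remarks on the gaps that remain. Logarithms without a subscript are natural.

## 2. The matroid numbers of tours and acyclic subgraphs

Let $D_n$ be the complete loopless digraph on $n\ge3$ vertices. Paths and cycles in $D_n$ are directed. A *tour* is a Hamiltonian cycle, and any other cycle is *short*.

Following the definition in [12], let $t(n)$ be the matroid number of the system of all subsets of tours of $K_n$. Let $\vec t(n)$ be the corresponding number for $D_n$. In both systems the short cycles are circuits. In $D_n$, the remaining circuits are the pairs of arcs with a common tail or a common head.

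**Theorem 2.1.** *If $k=t(n)$ or $k=\vec t(n)$, then $n\le \mathrm e\,k!+2$. Hence both numbers are at least $(1-o(1))\log n/\log\log n$.*

**Proof.** Put $m=n-3$ and name the vertices $v_0,\dots,v_{m+1},z$. For $0\le a\le b\le m$, consider the cycle

$$W(a,b)=(v_0,\dots,v_a,\ z,\ v_{b+1},\dots,v_{m+1},\ v_0).$$

It misses exactly the vertices $v_{a+1},\dots,v_b$. So it is a tour if $a=b$ and a circuit if $a<b$. We claim that

$$\text{for } a<b<c,\text{ no admissible matroid covers all of } W(a,c),\ W(a,b),\ W(b,c). \tag{2}$$

All three cycles lie in $W(b,b)\cup\{v_az,\ zv_{c+1}\}$. The second passes through $v_{b+1}$, which the first misses. The third passes through $v_b$, which the first two miss. Lemma 1.1(i) with $d=2$ therefore proves (2), for directed and for undirected cycles.

Now colour each pair $a<b$ in $\{0,\dots,m\}$ with one of the $k$ matroids that covers $W(a,b)$. By (2) there is no monochromatic triangle. A complete graph with such a $k$-colouring of its edges has at most $\mathrm e\,k!$ vertices [7]. Thus $n-2\le \mathrm e\,k!$, and Stirling's formula gives the last assertion. ∎

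In the directed case this bound is within a factor $O(\log\log n)$ of the truth. The matroids used to show this are frame matroids of gain graphs; see Zaslavsky [15].

**Theorem 2.2.** *For $n\ge3$ we have $\vec t(n)\le\lceil\log_2(n-1)\rceil+3$ and $t(n)\le n$.*

**Proof.** In $D_n$, two partition matroids cover the pairs of arcs with a common tail or head. It remains to cover the short cycles.

Given nonzero complex numbers $\gamma(xy)$, represent the arc $xy$ by the vector

$$\varepsilon_x-\gamma(xy)\,\varepsilon_y, \tag{3}$$

where the $\varepsilon_x$ are the unit vectors of $\mathbf C^n$. In a linear relation among the arcs of a cycle, the coefficient of each arc is that of the preceding arc $f$ multiplied by $\gamma(f)$. So a cycle is dependent iff the product of $\gamma$ along it equals $1$.

Fix a vertex $v_0$. For $0\le i\le\lceil\log_2(n-1)\rceil$, let $\omega_i$ be a primitive $2^i$-th root of unity. Define $M_i$ by (3) with

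$$\gamma(xy)=\begin{cases}\omega_i,&x\ne v_0,\\ -\omega_i^{\,1-n},&x=v_0.\end{cases}$$

A cycle of length $\ell$ through $v_0$ has product $-\omega_i^{\,\ell-n}$. For a tour this is $-1$, so every $M_i$ is admissible.

Since $\omega_0=1$, the matroid $M_0$ covers all cycles that avoid $v_0$. For a short cycle of length $\ell$ through $v_0$, let $2^{i-1}$ be the largest power of $2$ dividing $n-\ell$. As $1\le n-\ell\le n-2$, the index $i$ is in the stated range. We have $\omega_i^{\,\ell-n}=-1$, so $M_i$ covers the cycle.

In $K_n$, use the 1-tree matroid of Held and Karp [8] at each vertex $v$. Its independent sets have at most two edges at $v$ and contain no cycle avoiding $v$. The intersection of these $n$ matroids consists exactly of the subsets of tours. ∎

Three matroids fail much earlier than Theorem 2.1 shows.

**Theorem 2.3.** *For every $n\ge5$ we have $\vec t(n)\ge4$.*

**Proof.** Suppose three admissible matroids cover all circuits. Let $e=xy$ be an arc and $H$ a tour not containing it. Then $H\cup\{e\}$ contains three circuits: an *out-pair* $\{e,xx'\}$, an *in-pair* $\{e,y'y\}$, and a short cycle through $e$.

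By Lemma 1.1(ii), each matroid covers exactly one of these, and each of them is covered by exactly one matroid. Every circuit through $e$ arises from some $H$. So every circuit has a unique *colour* in $\{1,2,3\}$, namely the matroid that covers it. Moreover, any out-pair and any in-pair at $e$ arise from a common $H$, so their colours differ.

We show that all out-pairs at $e$ have the same colour. Suppose that $\{e,f\}$ has colour 1 and $\{e,g\}$ has colour 2. Then the in-pairs at $e$ have colour 3. Being parallel is transitive in each matroid, so $\{f,g\}$ has neither colour 1 nor colour 2, and hence has colour 3.

As $n\ge5$, there is a fourth arc $h$ with tail $x$. The pair $\{e,h\}$ does not have colour 3, so by symmetry we may assume it has colour 1. As before, $\{g,h\}$ has colour 3. Transitivity now gives $\{f,h\}$ colour 1 through $e$ and colour 3 through $g$, a contradiction.

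In the same way all in-pairs at $e$ have one colour. Hence all short cycles through $e$ have the remaining colour. But $W(0,1)$, $W(1,2)$ and $W(0,2)$ share the arc $v_{m+1}v_0$, which contradicts (2). ∎

So the statement about three matroids in [12] is false if the asymmetric system is defined as the symmetric one is defined there. What is true is that the tours are the $n$-element common independent sets of $M_0$ and the two partition matroids. The usual reduction of the travelling salesman problem to three matroids needs only this. The greedy guarantee $1/3$ also remains valid, since it has a direct proof (see Mestre [14]).

Now let $\alpha(n)$ be the matroid number of the system of acyclic arc sets of $D_n$. Allowing loops, as in [12], does not change this number. The circuits are all the cycles of $D_n$, and there are $(\mathrm e+o(1))(n-1)!$ of them. The next theorem says that one matroid per circuit is wasteful by a factor of exactly $(\log n)^{(1+o(1))n}$.

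**Theorem 2.4.** *For all sufficiently large $n$,*

$$\Bigl(\frac{n}{60\log n}\Bigr)^n\le\alpha(n)\le\Bigl(\frac{60\,n\log\log n}{\log n}\Bigr)^n.$$

The upper bound needs two lemmas. The first is a variant of the truncated matroid construction of Balcan and Harvey [3]. We include its proof.

**Lemma 2.5.** *Let $\mathcal H$ be a family of subsets of a finite set $P$. Let $R$ and $\tau$ be positive integers such that any $\tau$ members of $\mathcal H$ together contain at least $R+2\tau$ elements. Let $\mathcal I$ consist of the sets $X\subseteq P$ with $|X|\le R$ and*

$$\Bigl|\bigl(\textstyle\bigcup J\bigr)\setminus X\Bigr|\ge|J|\qquad\text{for all }J\subseteq\mathcal H\text{ with }|J|\le\tau. \tag{4}$$

*If $\mathcal I$ is nonempty, then $(P,\mathcal I)$ is a matroid in which every member of $\mathcal H$ is dependent.*

**Proof.** The family $\mathcal I$ is closed under taking subsets, and (4) with $|J|=1$ excludes the members of $\mathcal H$.

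Let $X,Y\in\mathcal I$ with $|X|<|Y|$. The function $f(J)=|(\bigcup J)\setminus X|-|J|$ is submodular. It is nonnegative for $|J|\le\tau$. Since $|X|<R$, it is positive for $\tau\le|J|\le2\tau$.

Call $J$ *tight* if $|J|\le\tau$ and $f(J)=0$. If $J$ and $J'$ are tight, submodularity gives $f(J\cup J')=0$. This forces $|J\cup J'|<\tau$, so $J\cup J'$ is tight. Hence some tight family $J_0$, possibly empty, contains all the others.

With $A=\bigcup J_0$ we have

$$|A\cap Y|\le|A|-|J_0|=|A\cap X|.$$

So there is an element $y\in Y\setminus X$ outside $A$. Adding $y$ to $X$ affects no tight constraint, and therefore $X\cup\{y\}\in\mathcal I$. ∎

**Lemma 2.6.** *For the acyclic subgraph system of $D_n$, some admissible matroid covers at least $(j/20)^n$ tours, where $j=\lfloor\log n/(2\log\log n)\rfloor$ and $n$ is sufficiently large.*

**Proof.** We choose arc-disjoint random paths, each long enough that an acyclic set contains few of them. Then we apply Lemma 2.5 with these paths as elements.

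Write $n=u(j+1)+s$ with $1\le s\le j+1$, and put

$$m=uj,\qquad L=\log n,\qquad R=\lceil nL\rceil,\qquad \tau=\lceil L^3\rceil,\qquad \eta=L^{-1/2}.$$

We shall use the estimates

$$j!\le\sqrt n,\qquad u=O\Bigl(\frac{n\log L}{L}\Bigr),\qquad m=n-O\Bigl(\frac{n\log L}{L}\Bigr).$$

*Step 1: random paths.* Fix vertices $h_0,\dots,h_u$ and a path $Q$ of $s$ arcs from $h_u$ to $h_0$ that avoids the other $h_i$. Let $U$ be the set of the remaining $m$ vertices.

For $1\le i\le u$, a *segment of type $i$* is a path from $h_{i-1}$ to $h_i$ with exactly $j$ interior vertices, all in $U$. A tour is *standard* if it consists of $Q$ and one segment of each type. There are $m!$ standard tours.

Select each segment independently with probability $p=1/\binom mj$. Let $P$ consist of $Q$ and of those selected segments that share no arc with another selected segment. The members of $P$ are pairwise arc-disjoint. Let $\mathcal H_0$ be the set of standard tours all of whose segments lie in $P$.

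The expected number of selected segments through a given arc is at most $j!/m$. Indeed, it equals $j!/m$ for an arc with just one end in $U$ that lies on some segment. For an arc inside $U$ it equals

$$\frac{u\,j!\,(j-1)}{m(m-1)}\le\frac{j!}{m}.$$

So the number $N$ of other segments that share an arc with a given standard tour satisfies $pN\le 2\sqrt n$. That tour therefore lies in $\mathcal H_0$ with probability

$$p^u(1-p)^N\ge p^u\mathrm e^{-4\sqrt n}.$$

Using $p\ge(j/(\mathrm em))^j$ and $m!\ge(m/\mathrm e)^m$, we get

$$\mathbf E|\mathcal H_0|\ge(j/\mathrm e^2)^m\,\mathrm e^{-4\sqrt n}\ge j^n\mathrm e^{-2n-o(n)}. \tag{5}$$

Segments in $P$ have distinct first arcs, so $P$ contains at most $n$ segments of each type. Hence, in every outcome,

$$|\mathcal H_0|\le n^u=\exp(O(n\log L)). \tag{6}$$

*Step 2: two unlikely events.* Let $B_1$ be the event that some acyclic set contains $R$ selected segments. All arcs of an acyclic set point forward in some linear order of the vertices. In a fixed order, at most $u\binom mj=u/p$ segments consist of forward arcs. Thus

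$$\Pr(B_1)\le n!\,\frac{u^R}{R!}\le \mathrm e^{R}\Bigl(\frac{\mathrm eu}{R}\Bigr)^R\le \mathrm e^{-nL}.$$

Put $b=\tau(j+1)\le L^4$. Call two distinct standard tours *close* if their union can be made acyclic by deleting at most $b$ arcs. In that case both have at most $b$ backward arcs in a common linear order.

In a fixed order, at most $b^n$ tours have at most $b$ backward arcs. To see this, delete the backward arcs and number the resulting increasing paths along the tour. The tour is determined by the number received by each vertex. Hence there are at most $n!\,b^{2n}$ close pairs.

Let $B_2$ be the event that all segments are selected in some close pair of tours whose segments differ in at least $\eta u$ types. Such a pair uses at least $(1+\eta)u$ segments. Since

$$p^u\le(j/m)^m=\exp(-nL+O(n\log L)),$$

we obtain

$$\Pr(B_2)\le n!\,b^{2n}p^{(1+\eta)u}\le\exp\bigl(-n\sqrt L+O(n\log L)\bigr).$$

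By (6), the event $B_1\cup B_2$ contributes $o(1)$ to $\mathbf E|\mathcal H_0|$. By (5) and $\mathrm e^2<8$, we can therefore fix an outcome outside $B_1\cup B_2$ with $|\mathcal H_0|\ge(j/8)^n$.

*Step 3: thinning.* As $B_2$ does not occur, each tour of $\mathcal H_0$ is close to at most $2^un^{\eta u}=\mathrm e^{o(n)}$ others in $\mathcal H_0$. Choosing tours greedily gives a set $\mathcal H_1\subseteq\mathcal H_0$ with no close pair and with $|\mathcal H_1|\ge(j/9)^n$.

From now on regard these tours as subsets of $P$. Put $K=R+2\tau$. A standard tour uses one segment of each type. By the inequality of the arithmetic and geometric means, a subset of $P$ of size at most $K$ contains at most

$$(K/u)^u=\exp(O(u\log L))=\mathrm e^{o(n)}$$

standard tours.

Keep each tour of $\mathcal H_1$ independently with probability $2^{-n}$. There are at most $n^{2K}$ subsets of $P$ of size at most $K$. The probability that one of them contains $\tau$ kept tours is at most

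$$n^{2K}\bigl(\mathrm e^{o(n)}2^{-n}\bigr)^\tau=\exp\bigl(O(nL^2)-\Omega(nL^3)\bigr)=o(1).$$

The number of kept tours is binomial with mean at least $(j/18)^n$. So it is at least $(j/20)^n$ with probability tending to $1$. We thus obtain $\mathcal H\subseteq\mathcal H_1$ with $|\mathcal H|\ge(j/20)^n$ that satisfies the hypothesis of Lemma 2.5.

*Step 4: the matroid.* For an arc set $F$, let $X(F)$ be the set of members of $P$ contained in $F$. We check that $X(F)\in\mathcal I$ whenever $F$ is acyclic.

As $B_1$ does not occur, $|X(F)|\le R$, even counting $Q$. Condition (4) holds for $|J|=1$ because $F$ contains no tour.

Let $2\le|J|\le\tau$, and suppose that at most $\tau$ members of $\bigcup J$ lie outside $X(F)$. Together they have at most $b$ arcs. Deleting these arcs from the union of two tours in $J$ leaves a subset of $F$. The two tours are then close, which is impossible. So (4) holds.

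In particular $\mathcal I$ is nonempty, and $(P,\mathcal I)$ is a matroid. Declare an arc set $F$ independent iff $X(F)\in\mathcal I$. This defines a matroid on the arcs: each element of $P$ is replaced by its arcs in series, and all other arcs are added as coloops. This matroid is admissible and covers every tour in $\mathcal H$. ∎

**Proof of Theorem 2.4.** For the lower bound, number the vertices $1,\dots,n$, and let $I$ be the acyclic set of all forward arcs. Put $d=\lceil n/\log n\rceil$. For $1\le i\le d$ let $x_i=i$ and $y_i=n-d+i$, and set

$$Z=\{y_1x_2,\ y_2x_3,\ \dots,\ y_dx_1\}.$$

Assign each of the other $n-2d$ vertices to an index $i\le d$. Join $x_i$ to $y_i$ by the increasing path through the vertices assigned to $i$. Together with $Z$, these paths form a tour.

This gives $d^{\,n-2d}$ distinct circuits in $I\cup Z$. By Lemma 1.1(ii),

$$\alpha(n)\ge d^{\,n-2d}n^{-2d}\ge d^{\,n}n^{-4d}\ge\Bigl(\frac n{\log n}\Bigr)^n\mathrm e^{-4n}n^{-4}.$$

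Since $\mathrm e^4<60$, the lower bound follows.

For the upper bound, let $h(\ell)\ge1$ be the largest number of tours of $D_\ell$ covered by one admissible matroid. Relabel the vertices of such a matroid at random. The result is admissible, and it covers a given tour with probability $h(\ell)/(\ell-1)!$.

After $\lceil\ell\cdot\ell!/h(\ell)\rceil$ independent relabellings, the expected number of uncovered tours is at most $(\ell-1)!\,\mathrm e^{-\ell^2}<1$. So this many matroids can cover all tours of $D_\ell$. Apply this to every set of $\ell$ vertices of $D_n$, making the other arcs coloops. We get

$$\alpha(n)\le\sum_{\ell=2}^n\binom n\ell\frac{2\ell\cdot\ell!}{h(\ell)}\le2n\sum_{\ell=2}^n\frac{n^\ell}{h(\ell)}.$$

Put $\lambda=\log n/(50\log\log n)$. For $\ell>n/2$, Lemma 2.6 gives $h(\ell)\ge\lambda^\ell$. For $\ell\le n/2$ we have $n^\ell\le(n/\lambda)^n$. Hence $\alpha(n)\le2n^2(n/\lambda)^n$, which proves the theorem. ∎

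## 3. The largest matroid number of an independence system

To pass from special systems to arbitrary ones, we need conditions under which two circuits can share a matroid.

**Lemma 3.1.** *Suppose that $E\setminus\{x\}\notin\mathcal F$ for every $x\in E$. Let $C$ and $D$ be distinct circuits with $C\cap D=\emptyset$ or $C\cup D=E$. Then one admissible matroid covers both.*

**Proof.** If $C\cap D=\emptyset$, take the matroid whose only circuits are $C$ and $D$.

If $C\cup D=E$, then $E\setminus C$ and $E\setminus D$ are disjoint. They are nonempty because $C$ and $D$ are incomparable. Take the loopless matroid of rank two whose parallel classes are these two sets and the singletons in $C\cap D$. Its hyperplanes are its parallel classes.

The circuits of its dual are therefore $C$, $D$ and the sets $E\setminus\{x\}$ with $x\in C\cap D$. None of them belongs to $\mathcal F$, so the dual is admissible and covers $C$ and $D$. ∎

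We combine this with a familiar device of Sperner theory, which replaces the sets containing a fixed element by their complements.

**Theorem 3.2.** *For every $n\ge1$,*

$$\kappa(n)=\binom{n-1}{\lfloor(n-1)/2\rfloor}.$$

**Proof.** Denote the right side by $N$. We use the fact that the subsets of an $(n-1)$-element set can be partitioned into $N$ chains [4].

The lower bound is Imolay's, and we give a proof for completeness. Fix $x\in E$. Take as circuits all sets $A\cup\{x\}$ with $A\subseteq E\setminus\{x\}$ and $|A|=\lfloor(n-1)/2\rfloor$. Then $E\setminus\{x\}$ is independent. By Lemma 1.1(ii), no admissible matroid covers two of these $N$ circuits.

For the upper bound, let $(E,\mathcal F)$ be arbitrary with $|E|=n$. Suppose first that $E\setminus\{x\}\in\mathcal F$ for some $x$. Then every circuit contains $x$, and deleting $x$ from the circuits gives an antichain in $E\setminus\{x\}$. So there are at most $N$ circuits, and one matroid for each suffices.

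Otherwise Lemma 3.1 applies. Fix any $x\in E$ and partition the subsets of $E\setminus\{x\}$ into $N$ chains. Assign a circuit $C$ with $x\notin C$ to the chain containing $C$. Assign a circuit $D$ with $x\in D$ to the chain containing $E\setminus D$.

Distinct circuits are incomparable, so each chain receives at most one circuit of each kind. If a chain receives both $C$ and $D$, then

$$C\subseteq E\setminus D\qquad\text{or}\qquad E\setminus D\subseteq C.$$

In the first case $C\cap D=\emptyset$, and in the second $C\cup D=E$. By Lemma 3.1, one matroid per chain covers all circuits. ∎

Two remarks describe what is left open.

**Remark 3.3.** Our bounds for $\vec t(n)$, and those for $\alpha(n)^{1/n}$, differ by a factor of order $\log\log n$. We have not removed either factor.

For $\vec t(n)$, the construction of Theorem 2.2 is optimal up to an additive constant among matroids of the form (3). Suppose that $k$ admissible matroids of this form cover all short cycles. In the $i$-th one, the product of $\gamma$ along $W(a,b)$ splits at $v_0$ and $z$ as $f_i(a)g_i(b)$. Consider the matrix with entries

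$$\prod_{i=1}^k\bigl(1-f_i(a)g_i(b)\bigr),\qquad 0\le a,b\le n-3.$$

Its entries vanish for $a<b$ and are nonzero for $a=b$, so it has rank $n-2$. Expanding the product writes it as a sum of $2^k$ matrices of rank at most one. Hence $k\ge\log_2(n-2)$.

This is the rank argument known from [13] and [2]. It suggests that $\vec t(n)=\log_2n+O(1)$.

**Remark 3.4.** For undirected tours we have proved only

$$(1-o(1))\frac{\log n}{\log\log n}\le t(n)\le n.$$

The construction for $D_n$ measures the length of a cycle by multiplying weights along it. It does not carry over to $K_n$, because an edge traversed in the opposite direction contributes the reciprocal weight. We do not know whether $t(n)$ grows like a power of $n$.

## References

[1] R. Aharoni, E. Berger, H. Guo and D. Kotlar, Coloring, list coloring, and fractional coloring in intersections of matroids, arXiv:2407.08789.

[2] N. Alon, Covering graphs by the minimum number of equivalence relations, Combinatorica 6 (1986) 201–206.

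[3] M.-F. Balcan and N.J.A. Harvey, Submodular functions: learnability, structure, and optimization, arXiv:1008.2159.

[4] N.G. de Bruijn, C. van Ebbenhorst Tengbergen and D. Kruyswijk, On the set of divisors of a number, Nieuw Arch. Wiskunde (2) 23 (1951) 191–193.

[5] L. Esperet, J. Gimbel and A. King, Covering line graphs with equivalence relations, Discrete Appl. Math. 158 (2010) 1902–1907.

[6] S.P. Fekete, R.T. Firla and B. Spille, Characterizing matchings as the intersection of matroids, arXiv:math/0212235.

[7] R.E. Greenwood and A.M. Gleason, Combinatorial relations and chromatic graphs, Canad. J. Math. 7 (1955) 1–7.

[8] M. Held and R.M. Karp, The traveling-salesman problem and minimum spanning trees, Operations Res. 18 (1970) 1138–1162.

[9] A. Imolay, M.Sc. thesis, Theorem 6.7; cited after [1].

[10] T.A. Jenkyns, The efficacy of the "greedy" algorithm, Proc. 7th Southeastern Conf. on Combinatorics, Graph Theory and Computing (1976) 341–350.

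[11] K. Kashiwabara, Y. Okamoto and T. Uno, Matroid representation of clique complexes, Discrete Appl. Math. 155 (2007) 1910–1929.

[12] B. Korte and D. Hausmann, An analysis of the greedy heuristic for independence systems, Ann. Discrete Math. 2 (1978) 65–74.

[13] L. Lovász, J. Nešetřil and A. Pultr, On a product dimension of graphs, J. Combin. Theory Ser. B 29 (1980) 47–67.

[14] J. Mestre, Greedy in approximation algorithms, Proc. ESA 2006, Lecture Notes in Computer Science 4168, 528–539.

[15] T. Zaslavsky, Biased graphs. II. The three matroids, J. Combin. Theory Ser. B 51 (1991) 46–72.
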